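# Improving the Coefficients of New Covariates in Linear Regression with External Summary Information

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider an internal study that fits a normal linear regression on some conventional covariates and some new ones, and an external study that reports coefficients for the conventional covariates only. James-Stein methods use such a summary to reduce a total risk, but to first order they leave the coefficients of the new covariates unchanged. We ask whether these coefficients can themselves be improved. Suppose the new covariates follow a normal linear regression on the conventional ones, with all parameters unknown. If there are at least two conventional covariates, counting the intercept, and least squares has finite variance, we give an explicit estimator with strictly smaller mean squared error for every linear combination of the new coefficients. The result is exact and holds under arbitrary population heterogeneity. No improvement is possible with one covariate of each kind and at least six observations, or when the covariate distribution is unrestricted. For one new covariate and a number of conventional covariates proportional to the sample size, accurate external coefficients reduce the asymptotic risk by a fraction that can approach one quarter. In that regime, a smooth version of the estimator attains the largest risk reduction, integrated over the degree of heterogeneity, among estimators that are never asymptotically worse than least squares.

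*Key words and phrases:* admissibility, data integration, mean squared error matrix, population heterogeneity, variance estimation

## 1. Introduction

A study that measures a new biomarker can often draw on a much larger study of the same outcome that did not measure it. We consider the setting where (i) an internal study has individual data on a response $Y$, conventional covariates $X$ and new covariates $Z$, and (ii) an external study provides estimated coefficients from a regression of $Y$ on $X$, or on a coarsened version of $X$. Constrained maximum likelihood (CML) uses this summary efficiently when the two populations agree (Qin 2000; Chatterjee et al. 2016), but can be badly biased when they do not.

Shrinkage protects against this bias; see Green and Strawderman (1991), Chen et al. (2015), Han et al. (2024) and Wang and Lin (2026). In particular, Han, Li and Taylor (in press), building on Hansen (2016), shrink the maximum likelihood estimator (MLE) towards a CML estimator. When the shrinkage dimension exceeds 2, this reduces the asymptotic risk for any degree of local heterogeneity.

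These guarantees concern a loss summed over several coefficients. They do not cover the coefficient of the biomarker, which is often the reason for conducting the internal study. In this paper we ask whether the external summary can give a guaranteed improvement for that coefficient.

There are good reasons to expect a negative answer. The external study has no data on $Z$, and in nested linear models the CML estimators do not change its coefficient to first order. Moreover, a single least squares coefficient is admissible given the design, and a scalar efficient estimator is locally asymptotically admissible in regular models of fixed dimension (Hájek 1972).

We show that the answer is nevertheless positive when both $Y$ given $(X,Z)$ and $Z$ given $X$ follow normal linear models with unknown parameters. If $X$ has dimension $k\ge2$ and the MLE has finite variance, the mean squared error matrix of the coefficients of $Z$ can be strictly reduced, whatever the external study reports (Theorem 1). For scalar $Z$ and at least six observations, $k\geq 2$ is necessary. Some restriction on the covariate distribution is also necessary (Theorem 2). For scalar $Z$ and $k$ proportional to the sample size, we compute the limiting risk reduction (Theorem 3) and bound the reduction available to any estimator (Theorem 4). One of our estimators attains the integrated bound.

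The closest earlier results on a single coefficient are the ancillarity paradox of Brown (1990) and the theorem of Spiess (2017). Brown improves the intercept when the covariates are normal with known mean. Spiess improves a treatment effect when there are at least three normal controls whose mean does not depend on the treatment. Both shrink the other coefficients, in the tradition of Baranchik (1973), and both use knowledge of the regression that links the covariate of interest to the others. Such knowledge is rarely available for a biomarker. To our knowledge, Theorem 1 is the first result on mean squared error matrix dominance that leaves this regression unknown.

Our mechanism comes from variance estimation. The truncation is that of Stein (1964), the smoothing follows Brewster and Zidek (1974), and the proof integrates over truncation points as in Kubokawa (1994). The link between variance estimation and estimation of a nonnegative normal mean, which reappears in our limit theory, was studied by Rukhin (1992).

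## 2. The Proposed Estimators

### 2.1 Notation and Setup

From now on $Y$, $X$ and $Z$ denote the internal data matrices, of sizes $n\times1$, $n\times k$ and $n\times q$. The matrix $X$ is fixed, has rank $k$, and includes the intercept if there is one. The model is

$$
Y=X\beta_X+Z\beta_Z+\varepsilon,\qquad Z=XA+H, \tag{2.1}
$$

where $\varepsilon\sim N(0,\sigma^2I)$ and the rows of $H$ are independent $N(0,\Sigma_Z)$, independent of $\varepsilon$. The parameters $\beta_X$, $\beta_Z$, $A$, $\sigma^2>0$ and the positive definite matrix $\Sigma_Z$ are all unknown. The parameter of interest is $\beta_Z$, and $\hat\beta_{mle}$ denotes its least squares estimator.

The regression of $Y$ on $X$ alone has coefficients $\theta=\beta_X+A\beta_Z$ and errors $e=H\beta_Z+\varepsilon$, with variance

$$
s^2=\sigma^2+\beta_Z^{\mathrm T}\Sigma_Z\beta_Z. \tag{2.2}
$$

Let $\rho^2=1-\sigma^2/s^2$ be the proportion of this variance that $Z$ explains. Its sample version is the partial coefficient of determination $R^2$, so that $1-R^2$ is the ratio of the residual sums of squares with and without $Z$. Write

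$$
m=n-k,\qquad d=m-q+1 .
$$

The MLE has finite variance exactly when $d\ge3$, and that variance is $\sigma^2\Sigma_Z^{-1}/(d-2)$.

The external study reports coefficients $\theta_*$ for covariates $X^*$ that are functions of $X$. We use them only through the vector of external predictions $f=X^*\theta_*$, which is treated as fixed. With $P$ the projection onto the column space of $X$, heterogeneity is measured by

$$
\lambda=\|X\theta-Pf\|^2/s^2 .
$$

### 2.2 The Information in the External Summary

Suppose for the moment that $X^*$ consists of columns of $X$. The sample-average CML estimator of Han, Li and Taylor (in press) minimizes

$$
\|P(Y-X\beta_X-Z\beta_Z)\|^2+\|(I-P)(Y-Z\beta_Z)\|^2
$$

subject to $X^{*\mathrm T}(X\beta_X+Z\beta_Z-f)=0$. The first term and the constraint involve only $P(X\beta_X+Z\beta_Z)$, which varies freely for each $\beta_Z$. Hence this estimator, and the James-Stein estimator built on it, return exactly $\hat\beta_{mle}$ for $\beta_Z$. Their empirical likelihood version does so to first order, because the $\beta_Z$ rows of their matrix $\Omega^{-1}G^{\mathrm T}$ vanish.

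The summary does carry information about $s^2$, which involves $\beta_Z$ through (2.2). Define

$$
S=\|(I-P)Y\|^2,\qquad D=\|P(Y-f)\|^2,\qquad V=\frac{S}{S+D}.
$$

Then $S\sim s^2\chi^2_m$ and $D\sim s^2\chi_k^2(\lambda)$ are independent. The internal estimate of $s^2$ is $S/m$. The estimate $(S+D)/n$ is more precise when $\lambda=0$, and heterogeneity can only bias it upwards. Thus, when it falls below $S/m$, heterogeneity cannot be the explanation.

To see how to use this, let $q=1$ and reverse the regression, as in Anderson (1957). If $H$ has slope $\gamma$ and residual variance $\omega^2$ when regressed on $e$, then

$$
\beta_Z=\frac{\gamma s^2}{\gamma^2s^2+\omega^2},\qquad \frac{\partial\beta_Z}{\partial\log s^2}=(1-\rho^2)\beta_Z .
$$

The MLE uses $S/m$ for $s^2$ in this formula. Substituting the smaller of the two variance estimates and linearizing multiplies the MLE by $1-(1-R^2)\{1-m/(nV)\}_+$. Our first estimator has this form, with degrees of freedom adjusted to give an exact guarantee.

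### 2.3 The Two Shrinkage Weights

The proposed estimators are

$$
\hat\beta=\{1-w(V)(1-R^2)\}\hat\beta_{mle},\qquad
w(v)=\frac{\{x(v)-d+3\}_+}{\max\{x(v),\,d+1\}} . \tag{2.3}
$$

The truncated estimator $\hat\beta_{tr}$ takes

$$
x(v)=\frac{d-2}{m+4}\,(n+2)v .
$$

For $m\geq5$, let $V_0\sim\mathrm{Beta}(m/2-2,\,k/2)$ and $\bar V(v)=E(V_0\mid V_0>v)$, with $\bar V(1)=1$. The smooth estimator $\hat\beta_{sm}$ takes

$$
x(v)=\frac{d-2}{m+4}\,\max\{(n+2)v,\ (n-4)\bar V(v)\}.
$$

In both cases $w$ is continuous and nondecreasing, with values in $[0,1]$ when $d\ge3$. Computation requires only the two internal regressions, the external predictions and, for $\hat\beta_{sm}$, an incomplete beta function.

## 3. Reduction of Exact Risk

### 3.1 Risk Comparison

Let $\mathrm{MSE}(\hat\beta)=E\{(\hat\beta-\beta_Z)(\hat\beta-\beta_Z)^{\mathrm T}\}$, where the expectation is over both $Y$ and $Z$. All proofs are in the Supplementary Materials, which follow Section 5.

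**Theorem 1.** *Assume model (2.1) with $k\ge2$ and $n\ge k+q+2$. Then*

$$
\mathrm{MSE}(\hat\beta_{mle})-\mathrm{MSE}(\hat\beta_{tr})
$$

*is positive definite for every parameter value and every $f$. If also $n\ge k+5$, the same holds for $\hat\beta_{sm}$.*

Thus one estimator improves each coefficient of $Z$, each contrast among them, and each weighted quadratic risk. The sample size condition for $\hat\beta_{tr}$ says only that the MLE has finite variance.

The theorem holds for every fixed $X$ and $\theta_*$, so it also holds when they are random and independent of $(H,\varepsilon)$. In particular, $X$ may be discrete and the external sample may be finite. As with James-Stein shrinkage, the guarantee holds for any $f$, including $f=0$. The accuracy of $f$ determines the size of the reduction, which we study in Section 4.

### 3.2 When No Reduction Is Possible

The next result allows any estimator, including one that depends on $\theta_*$.

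**Theorem 2.** *(i) Assume model (2.1) with $k=q=1$ and $n\ge6$. An estimator of $\beta_Z$ whose mean squared error never exceeds that of $\hat\beta_{mle}$ equals $\hat\beta_{mle}$ almost surely.*

*(ii) Keep the normal linear model for $Y$ given $(X,Z)$, with any $k$ and $q$, but let the rows of $(X,Z)$ be a random sample from an unknown distribution $F$. Compute mean squared errors on the event that $(X,Z)$ has full column rank. Suppose an estimator of one coefficient is never worse than least squares, for all regression parameters and all finitely supported $F$. Then at every full rank design it equals least squares for almost every $Y$.*

For one new covariate and $n\ge k+5$, Theorems 1 and 2(i) show that a guaranteed improvement in model (2.1) exists if and only if $k\ge2$. Part (ii) shows that the model for $Z$ given $X$ cannot simply be dropped, although none of its parameters needs to be known.

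## 4. Reduction of Asymptotic Risk

### 4.1 Asymptotic Risk and Framework

For fixed $k$ and $q$, the weight $w$ is $O(1/n)$, so the reduction is of higher order. This changes when the external model has many coefficients.

In this section $q=1$, $\Sigma_Z=\tau^2$ and $k/n\to\alpha\in(0,1)$. The parameters $(\beta_Z,\sigma,\tau)$ may depend on $n$ but converge to a limit with $\sigma,\tau>0$, and $A$ is arbitrary. With $\rho^2$ evaluated at the limit, define

$$
\delta_n=\lambda\Big(\frac{m}{2kn}\Big)^{1/2},\qquad \eta=2\alpha\rho^2(1-\rho^2).
$$

We use the scaled loss $\ell_n=m\tau^2(\hat\beta-\beta_Z)^2/\sigma^2$ and, as in Hansen (2016), the trimmed asymptotic risk

$$
\mathcal R(\hat\beta)=\lim_{\zeta\to\infty}\liminf_{n\to\infty}E\{\min(\ell_n,\zeta)\}.
$$

The scaling gives $\mathcal R(\hat\beta_{mle})=1$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function.

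### 4.2 Asymptotic Risk Comparison

The limiting risk does not require normality when the leverages are nearly equal.

**Theorem 3.** *In the framework of Section 4.1, suppose $\delta_n\to\delta\in[0,\infty]$. Let the variables $H_i/\tau$ and $\varepsilon_i/\sigma$ be mutually independent draws from two fixed distributions with mean zero, variance one and finite fourth moments. Unless both distributions are normal, assume $\sum_i(P_{ii}-k/n)^2=o(n)$. Then, for finite $\delta$ and $T\sim N(\delta,1)$,*

$$
\begin{aligned}
\mathcal R(\hat\beta_{tr})&=1-\eta\,\{(1-\delta^2)\Phi(-\delta)+\delta\phi(\delta)\},\\
\mathcal R(\hat\beta_{sm})&=1-\eta\,\delta\,E\{\phi(T)/\Phi(T)\}.
\end{aligned} \tag{4.1}
$$

*Both risks are at most 1, and both equal 1 when $\delta=\infty$.*

At $\delta=0$ the truncated estimator removes the fraction $\alpha\rho^2(1-\rho^2)$ of the risk. This is 12.5% when $\alpha=\rho^2=1/2$, and it approaches 25% as $\alpha\to1$ with $\rho^2=1/2$. The smooth estimator gains nothing to first order at $\delta=0$, but gains more when $\delta$ is large.

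### 4.3 Efficiency Bounds

To exclude estimators tailored to particular values of $(\beta_Z,\sigma,\tau,A)$, we use the local worst-case risk

$$
\bar{\mathcal R}(\delta)=\lim_{\zeta\to\infty}\lim_{r\downarrow0}\limsup_{n\to\infty}\ \sup E\{\min(\ell_n,\zeta)\}.
$$

The supremum is over all parameters of the normal model (2.1) for which $(\beta_Z,\sigma,\tau)$ is within $r$ of a given point and $|\delta_n-\delta|\le r$. Theorem 3 holds along every convergent parameter sequence, so for our estimators $\bar{\mathcal R}(\delta)$ is given by (4.1).

**Theorem 4.** *Assume model (2.1) with $q=1$ and $k/n\to\alpha\in(0,1)$, and consider any sequence of estimators.*

*(i) For every $\delta\in[0,\infty)$, $\bar{\mathcal R}(\delta)\ge1-\eta$.*

*(ii) If $\bar{\mathcal R}(\delta)\le1$ for all $\delta\in[0,\infty)$, then*

$$
\int_0^\infty\{1-\bar{\mathcal R}(\delta)\}\,d\delta\ \le\ \eta\int_{-\infty}^{\infty}\frac{\phi(t)^2}{\Phi(t)}\,dt ,
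$$

*and $\hat\beta_{sm}$ attains equality.*

At $\delta=0$, the proof of (i) uses only parameter values with $\lambda=0$. The truncated estimator therefore obtains at least half of the reduction available to an analyst who knows that the external predictions are exact. By (ii), the finite-sample guarantee of $\hat\beta_{sm}$ costs nothing in integrated asymptotic risk, relative to estimators that have only an asymptotic guarantee.

## 5. Discussion

We treated $\theta_*$ as fixed. Its sampling error does not affect the guarantee, but it does affect the gain. If $\theta_*$ is the least squares estimate of $\theta$ from $N$ subjects of the same population, with the same second moments of $X$, then $\lambda\sim(n/N)\chi_k^2$. A first-order gain in Theorem 3 then needs $N$ to be at least of order $n^{3/2}$. It would be useful to know whether external standard errors can relax this requirement while preserving exact dominance.

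Our exact result uses the normality of $Z$ given $X$. Theorem 3 relaxes it asymptotically, and Theorem 2(ii) rules out an exact result for all covariate distributions. We have not characterized the families in between, nor settled matrix dominance for $k=1$ and $q\ge2$.

We considered linear regression, where (2.2) ties the new coefficients to a variance that heterogeneity can only inflate. Whether an analogous guarantee exists for logistic regression remains open.

## Supplementary Materials

### S1. Proof of Theorem 1

The estimators are equivariant under nonsingular linear transformations of the columns of $Z$ and under rescaling of $(Y,f)$. We may therefore take

$$
\Sigma_Z=I,\qquad s=1,\qquad \beta_Z=(\rho,0,\ldots,0)^{\mathrm T},\qquad 0\le\rho<1,\qquad \sigma^2=1-\rho^2 .
$$

Express $(I-P)(Y,Z)$ in an orthonormal basis of the range of $I-P$. This gives a matrix $(Y^\circ,Z^\circ)$ of $m$ independent centered normal rows, independent of $D\sim\chi_k^2(\lambda)$. The statistics $S=\|Y^\circ\|^2$, $R^2$ and $\hat\beta_{mle}=(b_1,\ldots,b_q)^{\mathrm T}$ are functions of this matrix. Put

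$$
U_1=(b_1-\rho)b_1(1-R^2),\qquad U_2=b_1^2(1-R^2)^2 .
$$

Both are integrable because $d\geq3$.

**Lemma 1.** *Under the conditions of Theorem 1, for either weight and any $v\in[0,1)$ with $w(v)>0$,*

$$
E\{U_1 1(V>v)\}>w(v)\,E\{U_2 1(V>v)\}.
$$

*Proof.* **Step 1: a Poisson representation.** Project $Y^\circ$ onto the orthogonal complement of the last $q-1$ columns of $Z^\circ$, a space of dimension $d$. Those columns are independent of $Y^\circ$ and the first column. Hence the projection has squared length $SB$, where $B\sim\mathrm{Beta}\{d/2,(q-1)/2\}$ is independent of $S$. If $q=1$, then $B=1$.

Given $Y^\circ$ and those columns, the first column is $N(\rho Y^\circ,\sigma^2I)$. Project it onto the same space and divide by $\sigma$. Its coordinate along the projected response is $z\sim N(\mu,1)$, where $\mu=\rho(SB)^{1/2}/\sigma$. The remaining squared length is an independent $\chi\sim\chi^2_{d-1}$. With $r^2=z^2/(z^2+\chi)$,

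$$
b_1^2=\frac{SB}{\sigma^2}\frac{r^2}{z^2+\chi},\qquad
\rho b_1=\frac{\mu z}{z^2+\chi},\qquad 1-R^2=B(1-r^2).
$$

Let $K$ be Poisson with mean $\mu^2/2$ given $(S,B,D)$. Expanding the normal density gives the standard identities

$$
Eg(z^2)=Eg(\chi^2_{1+2K}),\qquad E\{\mu zg(z^2)\}=\mu^2Eg(\chi^2_{3+2K}).
$$

Define

$$
a_K=\frac{d-1}{(d+2K-2)(d+2K)(d+2K+2)}.
$$

For independent central chi-squared variables, the sum is independent of the ratio. Therefore, conditionally on $(S,B)$,

$$
\begin{aligned}
E\frac{r^2(1-r^2)}{z^2+\chi}&=E\{(1+2K)a_K\},\\
E\frac{\mu z(1-r^2)}{z^2+\chi}&=\mu^2E\{(d-2+2K)a_K\},\\
E\frac{r^2(1-r^2)^2}{z^2+\chi}&=E\Big\{\frac{(d+1)(1+2K)}{d+4+2K}\,a_K\Big\}.
\end{aligned}
$$

Put

$$
C=\sigma^{-2}E\{1(V>v)SB^2a_K\},\qquad
\kappa=\frac{E\{2K\,1(V>v)SB^2a_K\}}{E\{1(V>v)SB^2a_K\}} .
$$

The first two identities give

$$
E\{U_11(V>v)\}=C\{1+\kappa-\rho^2(d-2+\kappa)\}. \tag{S.1}
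$$

The third, with $B\le1$ and Jensen's inequality, gives

$$
E\{U_21(V>v)\}\le C\,\frac{(d+1)(1+\kappa)}{d+4+\kappa}. \tag{S.2}
$$

**Step 2: an integral for $\kappa$.** Up to a constant, $a_K$ is the $K$th moment of an independent variable $t\sim\mathrm{Beta}(d/2-1,3)$. With $c=\rho^2/(2\sigma^2)$,

$$
E(t^K\mid S,B,t)=e^{-cSB(1-t)},\qquad E(Kt^K\mid S,B,t)=cSBt\,e^{-cSB(1-t)} .
$$

Weighting by $B^2$ changes the law of $B$ to $\mathrm{Beta}\{d/2+2,(q-1)/2\}$. Under this law, $(Bt,\,B(1-t),\,1-B)$ is Dirichlet with parameters $\{d/2-1,\,3,\,(q-1)/2\}$, the last coordinate being absent if $q=1$. So $u=B(1-t)$ is $\mathrm{Beta}(3,m/2-1)$, and $E(Bt\mid u)=(1-u)(d-2)/(m-2)$. It follows that

$$
\kappa=\frac{\rho^2}{\sigma^2}\,\frac{d-2}{m-2}\,E_*\{y(1-u)\}. \tag{S.3}
$$

Here $E_*$ refers to the density on $(0,\infty)\times(0,1)$ proportional to

$$
p_\lambda(y)\,y^{m/2}e^{-y/2}\,u^2(1-u)^{m/2-2}e^{-cyu},
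\qquad p_\lambda(y)=\Pr\{y/(y+D)>v\}.
$$

**Step 3: two lower bounds.** We first show that

$$
E_*\{y(1-u)\}\ge\frac{m-2}{m+4}\,(n+2)v . \tag{S.4}
$$

This is trivial for $v=0$. For $v>0$, write $D$ as a Poisson mixture of $\chi^2_{k+2j}$ variables, and substitute $D=y(1/v'-1)$ in the integral defining $p_\lambda$. This expresses $p_\lambda(y)$ as a positive mixture of the functions

$$
y^{k/2+j}\exp\{-(1/v'-1)y/2\},\qquad j=0,1,\ldots,\quad v<v'<1 .
$$

It suffices to prove (S.4) with $p_\lambda$ replaced by one such function. Then $y_1=y(1-u)$ and $y_2=yu$ have density proportional to

$$
y_1^{m/2-2}\,y_2^2\,(y_1+y_2)^{k/2+j-1}\,e^{-(y_1+y_2)/(2v')}\,e^{-cy_2}.
$$

Because $k\ge2$, the exponent $k/2+j-1$ is nonnegative. Increasing $y_2$ therefore multiplies the conditional density of $y_1$ by a nonincreasing function of $y_1$. Thus $E(y_1\mid y_2)$ is nonincreasing in $y_2$, and it does not depend on $c$.

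The factor $e^{-cy_2}$ makes $y_2$ stochastically smaller, so $Ey_1$ is at least its value at $c=0$. At $c=0$, $y\sim v'\chi^2_{n+2j+2}$ is independent of $u$, and $E(1-u)=(m-2)/(m+4)$. This proves (S.4).

Next we show that, for $m\geq5$,

$$
E_*\{y(1-u)\}\ge\frac{m-2}{m+4}\,(n-4)\bar V(v). \tag{S.5}
$$

Since $e^{-cyu}$ is nonincreasing in $u$, we have $E_*(1-u\mid y)\ge(m-2)/(m+4)$. The marginal density of $y$ is proportional to

$$
\big\{y^{m/2-3}e^{-y/2}p_0(y)\big\}\ \frac{p_\lambda(y)}{p_0(y)}\ \int_0^y t^2(1-t/y)^{m/2-2}e^{-ct}\,dt .
$$

The integral is nondecreasing in $y$. So is $p_\lambda/p_0$, because the ratio of the noncentral to the central chi-squared density is nondecreasing. Hence $E_*y$ is at least the mean under the first factor alone. For independent $y_0\sim\chi^2_{m-4}$ and $D_0\sim\chi^2_k$, that mean is

$$
E\{y_0\mid y_0/(y_0+D_0)>v\}=(n-4)\bar V(v).
$$

This proves (S.5).

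**Step 4: conclusion.** Write $x=x(v)$, so that $x>d-3\ge0$. By (S.3)–(S.5), $(1-\rho^2)\kappa\ge\rho^2x$, that is, $\rho^2\le\kappa/(\kappa+x)$. Therefore

$$
1+\kappa-\rho^2(d-2+\kappa)\ \ge\ \frac{x+\kappa(x-d+3)}{\kappa+x}\ \ge\ \frac{(1+\kappa)(x-d+3)}{\kappa+x}.
$$

Combining this with (S.1) and (S.2),

$$
\frac{E\{U_11(V>v)\}}{E\{U_21(V>v)\}}
\ \ge\ \frac{x-d+3}{d+1}\cdot\frac{d+4+\kappa}{x+\kappa}
\ >\ \frac{x-d+3}{\max(x,d+1)}=w(v). \qquad\square
$$

We now prove the theorem. For $j\ge2$, changing the sign of column $j$ of $Z^\circ$ preserves the distribution of the data. It changes the sign of $b_j$ and leaves $V$, $R^2$ and the other coefficients unchanged. Both mean squared error matrices are thus diagonal.

Since $k\ge2$, we have $x(1)\ge d-2$ and $w(1)>0$. So $w(V)(1-R^2)$ lies in $[0,1]$ and is positive with positive probability. For $j\geq2$ the true coefficient is zero, and the $j$th diagonal entry is strictly reduced.

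The reduction in the first diagonal entry is

$$
E\{2w(V)U_1-w(V)^2U_2\}=2\int_0^{w(1)}E[(U_1-tU_2)1\{w(V)>t\}]\,dt .
$$

For $0<t<w(1)$, let $v_t=\inf\{v\in[0,1]:w(v)>t\}$. Then $v_t<1$ and $w(v_t)\ge t$, and the events $\{w(V)>t\}$ and $\{V>v_t\}$ agree almost surely. By Lemma 1 the integrand is positive. $\square$

### S2. Proof of Theorem 2

The following lemma is a version of the classical admissibility argument of Blyth (1951) and James and Stein (1961).

**Lemma 2.** *Let $W$ be a random design of full column rank with a fixed distribution, and let $Y\mid W\sim N(Wb,I)$, with least squares estimator $\hat b$. For a fixed $c\neq0$, suppose $a=(W^{\mathrm T}W)^{-1}c$ lies almost surely in a fixed subspace $L$ of dimension at most 2, and $E\|a\|^2<\infty$. An estimator of $c^{\mathrm T}b$ whose mean squared error is at most that of $c^{\mathrm T}\hat b$ for all $b\in L$ equals $c^{\mathrm T}\hat b$ almost surely.*

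*Proof.* Let $\Delta$ be the estimator minus $c^{\mathrm T}\hat b$, and let $Q(b)=E_b\Delta^2$. By assumption,

$$
Q(b)\le-2E_b\{\Delta\,c^{\mathrm T}(\hat b-b)\},
$$

so $Q$ is bounded on $L$. The conditional density $p_b$ of $Y$ satisfies $c^{\mathrm T}(\hat b-b)p_b=a^{\mathrm T}\nabla_bp_b$. For a compactly supported Lipschitz function $g$ on $L$, integration by parts and the Cauchy-Schwarz inequality give

$$
\int_Lg^2Q\ \le\ 4\int_L g\,E_b(\Delta\,a^{\mathrm T}\nabla g)\ \le\ 4\Big(\int_Lg^2Q\Big)^{1/2}\Big(E\|a\|^2\int_L\|\nabla g\|^2\Big)^{1/2}.
$$

Take $g(b)=\min\{1,(1-\log\|b\|/\log M)_+\}$. In dimensions 1 and 2, $\int_L\|\nabla g\|^2\to0$ as $M\to\infty$. Hence $Q=0$ almost everywhere on the unit ball of $L$. The distributions are mutually absolutely continuous, so $\Delta=0$ almost surely under each of them. $\square$

For part (i), restrict (2.1) to $A=0$ and $\sigma^2=\Sigma_Z=1$, and take $L=\mathbb R^2$. Here

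$$
a=(-\hat A,1)^{\mathrm T}/\|(I-P)Z\|^2,\qquad \hat A=X^{\mathrm T}Z/\|X\|^2 .
$$

The variable $\hat A$ is normal and independent of the $\chi^2_{n-1}$ denominator, so $E\|a\|^2<\infty$ for $n\geq6$. Lemma 2 applies, and mutual absolute continuity extends the conclusion to the full model.

For part (ii) we use a stepwise argument in the spirit of Meeden et al. (1985). Set $\sigma=1$, fix a finite set of covariate values, and let $F$ give them positive probabilities $p_1,\ldots,p_J$. For a vector $\nu$ of counts, let $G_\nu(b)$ be the conditional reduction in mean squared error, summed over all full rank designs with those counts. These quantities are finite, and by assumption

$$
\sum_\nu p_1^{\nu_1}\cdots p_J^{\nu_J}\,G_\nu(b)\ge0\quad\text{for all }p\text{ and }b .
$$

Let $\mathcal N$ be the set of counts for which the estimator differs from least squares with positive probability at some full rank design. Only $\nu\in\mathcal N$ contribute to the sum.

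If $\mathcal N$ is nonempty, choose $t\in\mathbb R^J$ such that $t^{\mathrm T}\nu$ has a unique maximizer $\nu^*$ on $\mathcal N$. Taking $p_j\propto e^{Mt_j}$ and letting $M\to\infty$ gives $G_{\nu^*}(b)\ge0$ for every $b$. All designs with counts $\nu^*$ have the same $W^{\mathrm T}W$, so Lemma 2 applies conditionally on these counts, with $L$ a line. This contradicts $\nu^*\in\mathcal N$. The finite set was arbitrary, and the result follows. $\square$

### S3. Proof of Theorem 3

By changing the sign of $Z$, assume that the limit $\rho$ of $\beta_Z\tau/s$ is nonnegative. Define

$$
G_n=\frac{H^{\mathrm T}(I-P)\varepsilon}{\sigma\tau\sqrt m},\qquad
L_n=\Big(\frac{mk}{2n}\Big)^{1/2}\frac{1}{s^2}\,e^{\mathrm T}\Big(\frac Pk-\frac{I-P}{m}\Big)e .
$$

A fixed nontrivial linear combination of these is a quadratic form in the $2n$ standardized errors. Its matrix has trace zero and operator norm $O(n^{-1/2})$. Under normality, $G_n$ and $L_n$ have variance one and

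$$
\mathrm{cov}(G_n,L_n)=-(2k/n)^{1/2}\beta_Z\tau\sigma/s^2\to-\sqrt\eta .
$$

Since $\eta<1$, diagonalizing the form proves joint asymptotic normality in this case.

For other errors, the leverage condition makes the sum of the squared diagonal entries $o(1)$, so the diagonal part is $o_p(1)$. The variance of the off-diagonal part does not depend on the error distributions. We use de Jong (1987, Theorem 5.2): a quadratic form with zero diagonal, in independent standardized variables with uniformly integrable squares, is asymptotically normal if its operator norm is negligible relative to its Frobenius norm. Hence $(G_n,L_n)$ has the same limit as under normality.

Variance calculations give $H^{\mathrm T}(I-P)H/(m\tau^2)\to1$, $S/(ms^2)\to1$ and $R^2\to\rho^2$ in probability. In particular,

$$
\sqrt m\,\tau(\hat\beta_{mle}-\beta_Z)/\sigma=G_n+o_p(1).
$$

Also $D=e^{\mathrm T}Pe+s^2\lambda+O_p(\lambda^{1/2})$, so

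$$
T_n:=\Big(\frac{mk}{2n}\Big)^{1/2}\frac{D/k-S/m}{s^2}=\delta_n+L_n+O_p(\delta_n^{1/2}n^{-1/4}).
$$

Suppose $\delta<\infty$. Then $(G_n,T_n)$ converges to a normal pair $(G,T)$ with means $(0,\delta)$, unit variances and covariance $-\sqrt\eta$. Put $\xi(v)=\{m/(2\alpha)\}^{1/2}(nv/m-1)$. The identity

$$
\frac{nV}{m}-1=-\frac{k(D/k-S/m)}{nS/m+k(D/k-S/m)} \tag{S.6}
$$

gives $\xi(V)=-T_n+o_p(1)$. Further, $\xi(V_0)$ converges to $N(0,1)$ with bounded second moments. Therefore

$$
E\{\xi(V_0)\mid \xi(V_0)>-t\}\to\phi(t)/\Phi(t), \tag{S.7}
$$

locally uniformly in $t$ by monotonicity. Since $d=m$ and $\phi(t)/\Phi(t)>(-t)_+$, substitution in (2.3) yields

$$
\sqrt m\,w(V)=\sqrt{2\alpha}\,h(T_n)+o_p(1),
$$

where $h(t)=(-t)_+$ for $\hat\beta_{tr}$ and $h(t)=\phi(t)/\Phi(t)$ for $\hat\beta_{sm}$. Consequently,

$$
\frac{\sqrt m\,\tau}{\sigma}(\hat\beta-\beta_Z)\ \xrightarrow{d}\ G-\sqrt\eta\,h(T)
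=\{G+\sqrt\eta\,(T-\delta)\}-\sqrt\eta\,\{T+h(T)-\delta\}.
$$

The first term on the right is independent of $T$, with mean zero and variance $1-\eta$. Hence

$$
\mathcal R(\hat\beta)=1-\eta\big[1-E\{T+h(T)-\delta\}^2\big].
$$

For $\hat\beta_{tr}$ the bracket is $E[\{(T-\delta)^2-\delta^2\}1(T<0)]$. This is positive and equals the expression in (4.1).

For $\hat\beta_{sm}$, $T+h(T)$ is the estimator of a nonnegative normal mean due to Katz (1961). We have $h'(t)=-th(t)-h(t)^2$ and $Eh'(T)=E\{(T-\delta)h(T)\}$. The bracket therefore equals $E\{-2h'(T)-h(T)^2\}=\delta Eh(T)$.

If $\delta=\infty$, then $T_n\to\infty$ in probability, and (S.6) gives $\xi(V)\to-\infty$. By monotonicity and (S.7) with $t$ arbitrarily large, $\sqrt m\,w(V)\to0$ in probability. Both risks then equal 1. $\square$

### S4. Proof of Theorem 4

For a probability distribution $\pi$ on $[0,\infty)$ with finite variance, let $r(\pi)$ be the Bayes risk for estimating $\delta$ from $T\sim N(\delta,1)$ under squared error. We first prove that

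$$
\int\bar{\mathcal R}\,d\pi\ \ge\ 1-\eta+\eta\,r(\pi). \tag{S.8}
$$

The function $\bar{\mathcal R}$ is Borel, being an increasing limit of upper semicontinuous functions. We may assume that it is finite somewhere.

Let $(\beta_0,\sigma_0,\tau_0)$ be the given point, with $\beta_0\geq0$, and let $s_0^2$ be the corresponding variance (2.2). For $(h,\delta)\in\mathbb R^3\times[0,\infty)$, set

$$
(\beta_Z,\sigma,\tau)=(\beta_0,\sigma_0,\tau_0)+m^{-1/2}(h_1\sigma_0/\tau_0,\ h_2,\ h_3).
$$

Draw the remaining parameters independently as

$$
X\theta-Pf\sim N(0,t_nP),\qquad XA\sim N(0,nP),\qquad t_n=s_0^2\,\delta\,\{2n/(mk)\}^{1/2}.
$$

Then $\delta_n\to\delta$ in probability. The upper limit of each trimmed risk in this mixture model is therefore at most $\bar{\mathcal R}(\delta)$.

The mixture likelihood has three factors.

1. The first is that of $m$ independent centered normal pairs with the covariance matrix of $(e_i,H_i)$.
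2. The second is that of the $k$ coordinates of $P(Y-f)$, which are independent $N(0,s^2+t_n)$.
3. The third is the conditional likelihood of $PZ$ given $P(Y-f)$. This is a normal regression with error variance at least $n$. Its slope and error variance differ from their values at $(h,\delta)=(0,0)$ by $O(n^{-1/2})$, so its Kullback-Leibler divergence is $O(k/n^2)$ and it is negligible.

The first two factors are regular normal families, whose MLEs for $\beta_Z$ and $t_n$, ignoring the restriction $t_n\ge0$, are $\hat\beta_{mle}$ and $D/k-S/m$. The experiments thus converge to that of a nonsingular normal vector with mean $(h,\delta)$ (van der Vaart 1998, Theorem 9.4). By Section S3, its first and last coordinates $(G,T)$ have unit variances and covariance $-\sqrt\eta$.

Choose $h_2$ and $h_3$ as functions of $(h_1,\delta)$ so that the residuals of the other two coordinates, after regression on $(G,T)$, have mean zero. These residuals then act only as randomization. The variable $G+\sqrt\eta\,T$ is independent of $T$ and has law $N(\nu,1-\eta)$, where $\nu=h_1+\sqrt\eta\,\delta$ ranges over $\mathbb R$.

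Finiteness of $\bar{\mathcal R}$ at one point, together with contiguity, makes $\sqrt m\,\tau_0(\hat\beta-\beta_0)/\sigma_0$ tight. By Prohorov's theorem and Le Cam's third lemma, it converges in law along one subsequence under every $(h,\delta)$. By the asymptotic representation theorem (van der Vaart 1998, Theorem 9.3), these limits are the laws of one randomized statistic $\hat h$ in the normal experiment. Hence

$$
\bar{\mathcal R}(\delta)\ge E(\hat h-\nu+\sqrt\eta\,\delta)^2\quad\text{for all }\nu\in\mathbb R\text{ and }\delta\ge0 .
$$

Give $\nu$ and $\delta$ the independent priors $N(0,M)$ and $\pi$. They remain independent given the data, so the Bayes risk is

$$
\frac{(1-\eta)M}{M+1-\eta}+\eta\,r(\pi).
$$

Letting $M\to\infty$ proves (S.8). Taking $\pi$ to be a point mass proves part (i).

For part (ii), let $\pi$ be exponential with rate $a$. By the identity of Brown (1971), $1-r(\pi)$ is the Fisher information for location of the marginal density of $T$, which is $a\,e^{a^2/2-at}\Phi(t-a)$. Thus (S.8) gives

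$$
\int_0^\infty\{1-\bar{\mathcal R}(\delta)\}e^{-a\delta}\,d\delta
\ \le\ \eta\,e^{-a^2/2}\int_{-\infty}^\infty\Big\{\frac{\phi(t)}{\Phi(t)}-a\Big\}^2\Phi(t)e^{-at}\,dt .
$$

The right side equals $\eta\{e^{-a^2/2}\int e^{-at}\phi^2/\Phi\,dt-a\}$. Letting $a\downarrow0$, with monotone convergence on the left and dominated convergence on the right, proves the bound.

Finally, by (4.1), the integrated reduction for $\hat\beta_{sm}$ is

$$
\eta\int_{-\infty}^\infty\frac{\phi(t)}{\Phi(t)}\int_0^\infty\delta\,\phi(t-\delta)\,d\delta\,dt
=\eta\int_{-\infty}^\infty\frac{\phi(t)}{\Phi(t)}\{t\Phi(t)+\phi(t)\}\,dt
=\eta\int_{-\infty}^\infty\frac{\phi(t)^2}{\Phi(t)}\,dt. \qquad\square
$$

## References

Anderson, T. W. (1957). Maximum likelihood estimates for a multivariate normal distribution when some observations are missing. *Journal of the American Statistical Association 52*, 200–203.

Baranchik, A. J. (1973). Inadmissibility of maximum likelihood estimators in some multiple regression problems with three or more independent variables. *The Annals of Statistics 1*, 312–321.

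Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility. *The Annals of Mathematical Statistics 22*, 22–42.

Brewster, J. F. and J. V. Zidek (1974). Improving on equivariant estimators. *The Annals of Statistics 2*, 21–38.

Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *The Annals of Mathematical Statistics 42*, 855–903.

Brown, L. D. (1990). An ancillarity paradox which appears in multiple linear regression. *The Annals of Statistics 18*, 471–493.

Chatterjee, N., Y.-H. Chen, P. Maas, and R. J. Carroll (2016). Constrained maximum likelihood estimation for model calibration using summary-level information from external big data sources. *Journal of the American Statistical Association 111*, 107–117.

Chen, A., A. B. Owen, and M. Shi (2015). Data enriched linear regression. *Electronic Journal of Statistics 9*, 1078–1112.

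de Jong, P. (1987). A central limit theorem for generalized quadratic forms. *Probability Theory and Related Fields 75*, 261–277.

Green, E. J. and W. E. Strawderman (1991). A James-Stein type estimator for combining unbiased and possibly biased estimators. *Journal of the American Statistical Association 86*, 1001–1006.

Hájek, J. (1972). Local asymptotic minimax and admissibility in estimation. In *Proceedings of the Sixth Berkeley Symposium on Mathematical Statistics and Probability*, Volume 1, pp. 175–194.

Han, P., H. Li, S. Park, B. Mukherjee, and J. M. G. Taylor (2024). Improving prediction of linear regression models by integrating external information from heterogeneous populations: James–Stein estimators. *Biometrics 80*, ujae072.

Han, P., H. Li, and J. M. G. Taylor (in press). Integrating external summary information via James-Stein shrinkage. *Statistica Sinica*, doi:10.5705/ss.202025.0225.

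Hansen, B. E. (2016). Efficient shrinkage in parametric models. *Journal of Econometrics 190*, 115–132.

James, W. and C. Stein (1961). Estimation with quadratic loss. In *Proceedings of the Fourth Berkeley Symposium on Mathematical Statistics and Probability*, Volume 1, pp. 361–379.

Katz, M. W. (1961). Admissible and minimax estimates of parameters in truncated spaces. *The Annals of Mathematical Statistics 32*, 136–142.

Kubokawa, T. (1994). A unified approach to improving equivariant estimators. *The Annals of Statistics 22*, 290–299.

Meeden, G., M. Ghosh, and S. Vardeman (1985). Some admissible nonparametric and related finite population sampling estimators. *The Annals of Statistics 13*, 811–817.

Qin, J. (2000). Combining parametric and empirical likelihoods. *Biometrika 87*, 484–490.

Rukhin, A. L. (1992). Asymptotic risk behavior of mean vector and variance estimators and the problem of positive normal mean. *Annals of the Institute of Statistical Mathematics 44*, 299–311.

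Spiess, J. (2017). Unbiased shrinkage estimation. arXiv:1708.06436.

Stein, C. (1964). Inadmissibility of the usual estimator for the variance of a normal distribution with unknown mean. *Annals of the Institute of Statistical Mathematics 16*, 155–160.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Wang, R. and X. Lin (2026). Divide-and-shrink: An efficient and heterogeneity-agnostic approach for transfer estimation using summary statistics. arXiv:2606.08981.
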